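\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HLS}{H_{\mathrm{LS}}}
\newcommand{\Hsym}{H_{\mathrm{sym}}}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\demb}{\delta_{\mathrm{emb}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sketched Symplectic Model Reduction:\\
Riccati Assembly and Residual-Proportional Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sketching makes the assembly of a reduced quadratic Hamiltonian cheap, but the sketched reduced matrix must be made symmetric before it defines a Hamiltonian system. Herkert, Haasdonk and Fehr take its symmetric part. Their trajectory bound scales with the norm of the whole operator residual, and it requires an embedding distortion below a problem-dependent threshold. We remove both limitations by computing the reduced matrix from the same sketches as the maximal solution of a small algebraic Riccati equation. This matrix preserves positive definiteness for every distortion $\eps<1$. Its energy-norm trajectory error is proportional to the residual along the reduced trajectory, so the sketched model is exact whenever the unsketched reduced model is. No such bound holds for the symmetric part. We also prove two optimality results. For each given sketch, the worst-case trajectory error is within a factor two of that of any other method. For reduced dimension $2n$ and $Q$ parameter-separable terms, $\mathcal O((n+Q)/\eps^2)$ rows suffice for all parameters at once, and no oblivious linear sketch attains the resulting accuracy with a smaller order of rows.
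\end{abstract}

\section{Introduction}

Discretized wave equations, Schr\"odinger equations and lossless networks lead to large linear Hamiltonian systems, which often have to be solved for many parameter values. Symplectic model order reduction (MOR) replaces such a system by a small Hamiltonian one \cite{Peng,Afkham}. If the Hessian is positive definite, the reduced-order model (ROM) conserves a norm and is stable for all times. Its assembly, however, requires many inner products of full-order vectors.

Random sketching replaces these by inner products of short vectors. Balabanov and Nouy \cite{BN1,BN2} developed this approach for parametric MOR, and Nakatsukasa and Tropp \cite{NT} for linear systems and eigenvalue problems. Sketched projections have residuals comparable to those of exact projections, but they turn symmetric matrices into nonsymmetric ones. For Krylov spaces, Grigori et al.\ \cite{GKSS} restore similarity to the exact projection by solving an additional least-squares problem of full dimension.

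In the Hamiltonian setting symmetry is indispensable. Herkert, Haasdonk and Fehr \cite{HHF} therefore use the symmetric part of the sketched projection. Their Theorem~1 and its uniform-in-parameter form, Corollary~2, give an energy-norm trajectory bound that grows linearly in time. To our knowledge, this is the best available guarantee for sketched Hamiltonian assembly. It has two limitations. First, it is governed by the norm of the operator residual $R=(I-VV^\top)HV$, where $H$ is the Hessian and $V$ the reduced basis. A good snapshot basis makes $Rx_r(t)$ small along the reduced trajectories $x_r(t)$ of interest, but it need not make $R$ small. Second, the bound and the stability of the ROM are guaranteed only if the distortion is below roughly $\lambda_{\min}(V^\top HV)/\|R\|$, which can be tiny for stiff problems.

The aim of this work is to remove both limitations without any further full-order computation. The sketches confine the exact reduced matrix to a convex set. We show that this set has a largest element in the Loewner order, and we use that element as the reduced Hessian. Our contributions are the following.

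\begin{enumerate}
\item For every distortion $\eps<1$, the resulting matrix $H_+$ satisfies $H_+\succeq H_r:=V^\top HV$, and its trajectory $\hat x_r$ satisfies
\[
\|\hat x_r(t)-x_r(t)\|_{H_r}\le\frac{2\eps}{\sqrt{1-\eps^2}}\,\|H_+\|^{1/2}\int_{t_0}^t\|Rx_r(s)\|\ds
\]
(Theorem~\ref{thm:main}). A change of the assembly is necessary for this, since no bound of this form holds for the symmetric part (Proposition~\ref{prop:sym}).

\item For every sketch, initial value and time, the worst-case error of $\hat x_r$ over the full-order models compatible with the sketch is at most twice the smallest possible one (Theorem~\ref{thm:inst}). This requires only a mild condition expressing that the sketch compresses.

\item The guarantee holds for all parameters simultaneously with a sketch dimension of order $(n+Q)/\eps^2$ (Corollary~\ref{cor:hp}), whereas \cite{HHF} embeds a space of dimension up to $2n(Q+1)$. This order is optimal (Theorem~\ref{thm:lower}).
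\end{enumerate}

Several of our tools are classical. Extremal solutions of Riccati inequalities go back to Willems \cite{Willems}. The principle that an estimate consistent with the data is optimal up to a factor two comes from information-based complexity \cite{TWW}. Sets of data-consistent systems are described by quadratic matrix inequalities in data-driven control \cite{vWCM}. The new point is that a subspace embedding leads exactly to a Riccati inequality, whose maximal solution provides symmetry, stability and residual-proportional accuracy together.

Section~\ref{sec:bg} fixes the setting and recalls the earlier bound. Section~\ref{sec:ric} presents the assembly and its error analysis. Section~\ref{sec:opt} contains the optimality results, and Section~\ref{sec:concl} concludes. The uniform embedding estimate is proved in the appendix.

\section{Background on sketched symplectic MOR and Riccati inequalities}
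\label{sec:bg}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $\|y\|_X:=(y^\top Xy)^{1/2}$ for $X\succeq0$. The letter $C$ denotes absolute constants.

\subsection{Hamiltonian systems and symplectic MOR}

For $t\in[t_0,t_{\mathrm{end}}]$ and $\mu\in\mathcal P$, the full-order model is
\[
\dot x=J_{2N}H(\mu)x,\quad x(t_0)=x_0(\mu),\qquad
J_{2N}=\begin{bmatrix}0&I_N\\-I_N&0\end{bmatrix},\qquad
H(\mu)=\sum_{q=1}^Q\vartheta_q(\mu)H_q,
\]
with symmetric $H_q$. We omit $\mu$ when it is fixed. Let $V\in\R^{2N\times2n}$ be ortho-symplectic, that is, $V^\top V=I$ and $V^\top J_{2N}V=J_{2n}$. Then $J_{2N}V=VJ_{2n}$, and $P_\perp:=I-VV^\top$ commutes with $J_{2N}$. We set
\[
H_r:=V^\top HV,\qquad R:=P_\perp HV,\qquad\text{so that}\qquad HV=VH_r+R.
\]
The \emph{exact ROM} is $\dot x_r=J_{2n}H_rx_r$ with $x_r(t_0)=x_{r,0}:=V^\top x_0$. Its residual in the full-order equation is $V\dot x_r-J_{2N}HVx_r=-J_{2N}Rx_r$. Thus $\|Rx_r(t)\|$ is the usual residual norm of the exact ROM.

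For a symmetric $X\in\R^{2n\times2n}$, we denote by $x_r^X$ the solution of
\[
\dot x_r^X=J_{2n}Xx_r^X,\qquad x_r^X(t_0)=x_{r,0}.
\]
If $X\succ0$, the flow of this system preserves $\|\cdot\|_X$. Variation of constants then gives
\begin{equation}\label{eq:duhamel}
\dot w=J_{2n}Xw+f\quad\Longrightarrow\quad
\|w(t)\|_X\le\|w(t_0)\|_X+\int_{t_0}^t\|f(s)\|_X\ds .
\end{equation}
This estimate also underlies the analyses in \cite{HHF,Rettberg}.

\subsection{Subspace embeddings and assembly by the symmetric part}

A matrix $\Theta\in\R^{k\times2N}$ is an \emph{$\eps$-subspace embedding} for a subspace if $(1-\eps)\|v\|^2\le\|\Theta v\|^2\le(1+\eps)\|v\|^2$ for all $v$ in that subspace. Our standing assumption is
\begin{equation}\label{eq:E}
\Theta\text{ is an $\eps$-subspace embedding for }\range[V,HV],\qquad0<\eps<1.\tag{E}
\end{equation}
From the sketches $A:=\Theta V$ and $B:=\Theta HV$ we form
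\[
G:=A^\top A,\qquad \HLS:=G^{-1}A^\top B,\qquad S:=(B-A\HLS)^\top(B-A\HLS).
\]
Under \eqref{eq:E} we have $\|G-I\|\le\eps$, so $G$ is invertible.

The assembly of \cite{HHF} uses $\Hsym:=\frac12(\HLS+\HLS^\top)$. Theorem~1 of \cite{HHF} states that if $H_r\succ0$, $X$ is symmetric and $\delta:=\|H_r^{-1/2}(X-H_r)H_r^{-1/2}\|<1$, then
\begin{equation}\label{eq:old1}
\|x_r^X(t)-x_r(t)\|_{H_r}\le(t-t_0)\,\|H_r^{1/2}J_{2n}H_r^{1/2}\|\,\delta\sqrt{\frac{1+\delta}{1-\delta}}\,\|x_{r,0}\|_{H_r}.
\end{equation}
For the parametric statement, let
\[
\alpha:=\inf_\mu\lambda_{\min}(H_r(\mu)),\quad
\beta:=\sup_\mu\|H_r(\mu)\|,\quad
C_R:=\sup_\mu\sum_q|\vartheta_q(\mu)|\,\|P_\perp H_qV\|,\quad
\delta_*:=\frac{\eps}{1-\eps}\frac{C_R}{\alpha}.
\]
Whenever these constants are used, we assume $\alpha>0$ and $\beta,C_R<\infty$. Suppose that $\Theta$ is an $\eps$-subspace embedding for $Y_H:=\range[V,H_1V,\dots,H_QV]$ and that $\delta_*<1$. Corollary~2 of \cite{HHF} then bounds the energy-norm error for $X=\Hsym(\mu)$ by
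\begin{equation}\label{eq:old2}
\Delta_{\mathrm{sym}}(t):=(t-t_0)\,\beta\,\delta_*\sqrt{\frac{1+\delta_*}{1-\delta_*}}\;\sup_\mu\|x_{r,0}(\mu)\|_{H_r(\mu)}.
\end{equation}
Note that an embedding for $Y_H$ satisfies \eqref{eq:E} for every $\mu$.

\subsection{Extremal solutions of Riccati inequalities}

The following result is classical \cite{Willems}, \cite[Ch.~9]{LR}. We include the proof by the Newton--Kleinman iteration \cite{Kleinman} because it also provides an algorithm.

\begin{lemma}[Extremal solutions]\label{lem:ric}
Let $D\succ0$, $S=S^\top$ and $M$ be real square matrices, and set $\mathcal R(X):=(X-M)^\top D(X-M)-S$. If the set $\{X=X^\top:\mathcal R(X)\preceq0\}$ is nonempty, it has a largest and a smallest element. Both solve $\mathcal R(X)=0$.
\end{lemma}

\begin{proof}
Given a symmetric $X_j$, put $L_j:=D(X_j-M)$ and $\mathcal L_j(Z):=L_j^\top Z+ZL_j$. For symmetric $Z$,
\begin{equation}\label{eq:expand}
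\mathcal R(X_j+Z)=\mathcal R(X_j)+\mathcal L_j(Z)+ZDZ .
\end{equation}
Hence every $X$ in the set satisfies
\begin{equation}\label{eq:tangent}
\mathcal L_j(X_j-X)\succeq\mathcal R(X_j).
\end{equation}
We start with $X_0=\tau I$, $\tau>\|M\|$. If $L_0v=\lambda v$ with $v\ne0$, then $\lambda\,v^*D^{-1}v=v^*(\tau I-M)v$, so $\operatorname{Re}\lambda>0$.

Suppose that the spectrum of $L_j$ lies in the open right half-plane. Then $\mathcal L_j^{-1}(Z)=\int_0^\infty e^{-sL_j^\top}Ze^{-sL_j}\ds$ preserves the Loewner order. We set $Z_j:=-\mathcal L_j^{-1}(\mathcal R(X_j))$ and $X_{j+1}:=X_j+Z_j$. By \eqref{eq:tangent}, $X_{j+1}\succeq X$, and by \eqref{eq:expand}, $\mathcal R(X_{j+1})=Z_jDZ_j$. If $L_{j+1}v=\lambda v$ with $\operatorname{Re}\lambda\le0$, then \eqref{eq:tangent} for $j+1$ gives
\[
0\ge2\operatorname{Re}\lambda\;v^*(X_{j+1}-X)v\ge v^*Z_jDZ_jv .
\]
Thus $Z_jv=0$ and $L_jv=\lambda v$, which forces $v=0$. The iteration can therefore be continued indefinitely.

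For $j\ge1$ we have $\mathcal R(X_j)\succeq0$, so $Z_j\preceq0$. The sequence $(X_j)_{j\ge1}$ thus decreases to a limit that dominates every $X$ in the set. Since $Z_j\to0$, the limit solves the equation. Replacing $(X,M)$ by $(-X,-M)$ gives the smallest element.
\end{proof}

\section{Riccati assembly of the sketched reduced Hamiltonian}
\label{sec:ric}

\subsection{Construction and offline/online decomposition}

Let $\Gamma:=[A,B]^\top[A,B]$ be the sketched Gram matrix. For symmetric $X,Y\in\R^{2n\times2n}$, let
\[
\Gamma_{X,Y}:=\begin{bmatrix}I&X\\X&Y\end{bmatrix}.
\]
The Gram matrix of $[V,HV]$ is $\Gamma_0:=\Gamma_{H_r,V^\top H^2V}$, and \eqref{eq:E} says precisely that $(1-\eps)\Gamma_0\preceq\Gamma\preceq(1+\eps)\Gamma_0$.

\begin{definition}[Consistent reduced matrices]
The set $\mathcal C_\eps$ consists of all symmetric $X$ for which there is a symmetric $Y$ with
\begin{equation}\label{eq:cons}
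(1+\eps)^{-1}\Gamma\preceq\Gamma_{X,Y}\preceq(1-\eps)^{-1}\Gamma .
\end{equation}
\end{definition}

This set depends only on the sketches and on $\eps$. The unknown $Y$ can be eliminated exactly.

\begin{proposition}[Extremal consistent matrices]\label{prop:cons}
Under \eqref{eq:E}, the set $\mathcal C_\eps$ is convex, contains $H_r$, and has a smallest element $H_-$ and a largest element $H_+$. If $\|G-I\|<\eps$, then
\begin{equation}\label{eq:ricineq}
\mathcal C_\eps=\{X=X^\top:(X-\HLS)^\top D_\eps(X-\HLS)\preceq S\},
\end{equation}
where $D_\eps:=(1-\eps^2)\,G\,\bigl(\eps^2I-(G-I)^2\bigr)^{-1}$. In this case $H_\pm$ are the extremal symmetric solutions of
\begin{equation}\label{eq:are}
(X-\HLS)^\top D_\eps(X-\HLS)=S .
\end{equation}
\end{proposition}

\begin{proof}
The inequalities \eqref{eq:cons} are affine in $(X,Y)$ and hold for $\Gamma_0$. This gives convexity and $H_r\in\mathcal C_\eps$.

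Assume $\|G-I\|<\eps$ and set $W:=X-\HLS$. Congruence with $\left[\begin{smallmatrix}I&-\HLS\\0&I\end{smallmatrix}\right]$ turns $\Gamma$ into $\diag(G,S)$ and $\Gamma_{X,Y}$ into $\left[\begin{smallmatrix}I&W\\W^\top&Y'\end{smallmatrix}\right]$. For fixed $X$, the block $Y'$ ranges over all symmetric matrices as $Y$ does. The matrices
\[
G_1:=I-(1+\eps)^{-1}G,\qquad G_2:=(1-\eps)^{-1}G-I
\]
are positive definite. By Schur complements, \eqref{eq:cons} is equivalent to
\[
(1+\eps)^{-1}S+W^\top G_1^{-1}W\preceq Y'\preceq(1-\eps)^{-1}S-W^\top G_2^{-1}W .
\]
Such a $Y'$ exists if and only if $W^\top(G_1^{-1}+G_2^{-1})W\preceq\frac{2\eps}{1-\eps^2}S$. On an eigenvector of $G$ with eigenvalue $1+d$, the matrix $G_1^{-1}+G_2^{-1}$ acts as
\[
\frac{1+\eps}{\eps-d}+\frac{1-\eps}{\eps+d}=\frac{2\eps(1+d)}{\eps^2-d^2}.
\]
This proves \eqref{eq:ricineq}, and Lemma~\ref{lem:ric} provides $H_\pm$.

If $\|G-I\|=\eps$, take a strictly decreasing sequence $\eps_j\to\eps$ with $\eps_j<1$. By the first case, $\mathcal C_{\eps_j}\supseteq\mathcal C_\eps$ has a largest element $X_j$, with an associated $Y_j$. These pairs are bounded by \eqref{eq:cons}. Any limit point satisfies \eqref{eq:cons} for $\eps$, and its first component dominates $\mathcal C_\eps$. The smallest element is obtained in the same way.
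\end{proof}

The \emph{Riccati assembly} uses $H_+$ as the reduced Hessian, and we write $\hat x_r:=x_r^{H_+}$. We also consider the \emph{central matrix} $H_c:=\frac12(H_-+H_+)\in\mathcal C_\eps$.

\begin{algorithm}[ht]
\caption{Riccati assembly}\label{alg}
\begin{algorithmic}[1]
\Require Sketches $A=\Theta V$ and $B_q=\Theta H_qV$, and a distortion bound $\eps\in(\|A^\top A-I\|,1)$.
\State \emph{Offline:} form $G$, $D_\eps$, $H_{\mathrm{LS},q}:=G^{-1}A^\top B_q$ and $S_{qq'}:=(B_q-AH_{\mathrm{LS},q})^\top(B_{q'}-AH_{\mathrm{LS},q'})$.
\State \emph{Online:} form $\HLS=\sum_q\vartheta_q(\mu)H_{\mathrm{LS},q}$ and $S=\sum_{q,q'}\vartheta_q(\mu)\vartheta_{q'}(\mu)S_{qq'}$.
\State Return the largest symmetric solution $H_+(\mu)$ of \eqref{eq:are}.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} needs the same full-order operations as the assembly of \cite{HHF}. The matrices $S_{qq'}$ cost an additional $\mathcal O(kQ^2n^2)$ operations offline. The online cost is $\mathcal O(Q^2n^2)$ plus one Riccati equation of order $2n$, at $\mathcal O(n^3)$ operations per Newton step. This exceeds the $\mathcal O(Qn^2)$ of \cite{HHF}, but is still independent of $N$ and $k$.

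\subsection{Reduced-Hamiltonian perturbation analysis}

From now on we set
\[
\eta:=\frac{2\eps}{\sqrt{1-\eps^2}}.
\]
The next lemma controls the assembly error on each vector by the residual of that same vector.

\begin{lemma}[Residual-proportional perturbation bound]\label{lem:pert}
Under \eqref{eq:E}, the following hold.
\begin{enumerate}
\item[(a)] $\|(X-H_r)y\|\le\eta\|Ry\|$ for all $X\in\mathcal C_\eps$ and $y\in\R^{2n}$.
\item[(b)] $(1-\eps)R^\top R\preceq S\preceq(1+\eps)R^\top R$.
\item[(c)] $\|H_c-H_r\|\le\frac{\eps}{1-\eps}\|R\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\kappa:=(1+\eps)/(1-\eps)$. Both $\Gamma_{X,Y}$ and $\Gamma_0$ satisfy \eqref{eq:cons}, so $\kappa^{-1}\Gamma_0\preceq\Gamma_{X,Y}\preceq\kappa\Gamma_0$. We fix $y$, put $v:=(X-H_r)y$, and evaluate these forms at the vector $(u-H_ry,\,y)$. For all $u\in\R^{2n}$ this gives
\[
\kappa^{-1}\bigl(\|u\|^2+\|Ry\|^2\bigr)\le\|u\|^2+2u^\top v+c\le\kappa\bigl(\|u\|^2+\|Ry\|^2\bigr),
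\]
with a number $c$ independent of $u$. Choosing $u=v/(\kappa-1)$ on the right and $u=-\kappa v/(\kappa-1)$ on the left, we get
\[
c+\frac{\|v\|^2}{\kappa-1}\le\kappa\|Ry\|^2,\qquad
c-\frac{\kappa\|v\|^2}{\kappa-1}\ge\kappa^{-1}\|Ry\|^2 .
\]
Subtraction yields $\|v\|^2\le\frac{(\kappa-1)^2}{\kappa}\|Ry\|^2=\eta^2\|Ry\|^2$.

(b) We have $y^\top Sy=\min_a\|\Theta(Va+HVy)\|^2$ and $\|Ry\|^2=\min_a\|Va+HVy\|^2$. The claim follows from \eqref{eq:E}.

(c) For $\eps<\eps'<1$ we have $H_\pm\in\mathcal C_{\eps'}$ and $D_{\eps'}\succeq(1-\eps'^2)(1-\eps')\eps'^{-2}I$. We combine \eqref{eq:ricineq} for $\eps'$ with (b) and let $\eps'\to\eps$. This gives $\|H_\pm-\HLS\|\le\frac{\eps}{1-\eps}\|R\|$. Since $H_-\preceq H_r\preceq H_+$, we have $\pm(H_c-H_r)\preceq\frac12(H_+-H_-)$, and (c) follows.
\end{proof}

\subsection{Energy-norm trajectory error}

To use Lemma~\ref{lem:pert}(a), we need trajectory estimates in which the perturbation acts only on the solution. The second one below uses the elliptic-projection device of finite element analysis \cite{Wheeler}.

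\begin{lemma}[Trajectory estimates]\label{lem:traj}
Let $X\succ0$, $E:=X-H_r$ and $e:=x_r^X-x_r$. Then
\begin{align}
\|e(t)\|_X&\le\|X\|^{1/2}\int_{t_0}^t\|Ex_r(s)\|\ds,\label{eq:t1}\\
\|e(t)\|_X&\le\|Ex_{r,0}\|_{X^{-1}}+\|Ex_r(t)\|_{X^{-1}}+\int_{t_0}^t\|E\dot x_r(s)\|_{X^{-1}}\ds.\label{eq:t2}
\end{align}
\end{lemma}

\begin{proof}
The error satisfies $\dot e=J_{2n}Xe+J_{2n}Ex_r$ and $e(t_0)=0$, so \eqref{eq:duhamel} gives \eqref{eq:t1}. The shifted error $w:=e+X^{-1}Ex_r$ satisfies $\dot w=J_{2n}Xw+X^{-1}E\dot x_r$. Applying \eqref{eq:duhamel} to $w$ and using $\|X^{-1}y\|_X=\|y\|_{X^{-1}}$ gives \eqref{eq:t2}.
\end{proof}

\begin{theorem}[Residual-proportional energy-norm error bound]\label{thm:main}
Let $H_r\succ0$ and assume \eqref{eq:E}, with any $\eps\in(0,1)$. Then
\[
H_+\succeq H_r\succ0,\qquad\|H_+\|\le\|H_r\|+\eta\|R\|,
\]
and $\|\hat x_r(t)\|_{H_r}\le\|x_{r,0}\|_{H_+}$ for all $t$. Moreover, for all $t\ge t_0$,
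\begin{align}
\|\hat x_r(t)-x_r(t)\|_{H_r}&\le\eta\,\|H_+\|^{1/2}\int_{t_0}^t\|Rx_r(s)\|\ds,\label{eq:m1}\\
\|\hat x_r(t)-x_r(t)\|_{H_r}&\le\frac{\eta}{\lambda_{\min}(H_r)^{1/2}}\Bigl(\|Rx_{r,0}\|+\|Rx_r(t)\|+\int_{t_0}^t\|R\dot x_r(s)\|\ds\Bigr),\label{eq:m2}\\
\|\hat x_r(t)-x_r(t)\|_{H_r}&\le\eta\,\|H_r\|^{1/2}\int_{t_0}^t\|R\hat x_r(s)\|\ds
\le\frac{\eta\,\|H_+\|^{1/2}}{\sqrt{1-\eps}}\int_{t_0}^t\|\hat x_r(s)\|_S\ds.\label{eq:m3}
\end{align}
\end{theorem}

\begin{proof}
Since $H_r\in\mathcal C_\eps$, Proposition~\ref{prop:cons} gives $H_+\succeq H_r$. Hence $\|\cdot\|_{H_r}\le\|\cdot\|_{H_+}$, and the bound on $\|\hat x_r(t)\|_{H_r}$ follows from the conservation of $\|\hat x_r(t)\|_{H_+}$.

Set $E:=H_+-H_r$. Lemma~\ref{lem:pert}(a) gives $\|Ey\|\le\eta\|Ry\|$ for all $y$, and with it the bound on $\|H_+\|$. Inserting this in \eqref{eq:t1} proves \eqref{eq:m1}. Inserting it in \eqref{eq:t2}, together with $\|y\|_{H_+^{-1}}\le\lambda_{\min}(H_r)^{-1/2}\|y\|$, proves \eqref{eq:m2}.

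Finally, the error also satisfies $\dot e=J_{2n}H_re+J_{2n}E\hat x_r$. Thus \eqref{eq:duhamel} with $X=H_r$ gives the first inequality of \eqref{eq:m3}. The second follows from Lemma~\ref{lem:pert}(b) and $\|H_r\|\le\|H_+\|$.
\end{proof}

By \eqref{eq:m1}, the sketch introduces no error on any trajectory that stays in $\range(V)$, however large $R$ is in other directions. In \cite{HHF}, exactness is obtained only for $R=0$. The prefactor in \eqref{eq:m2} does not involve the largest reduced frequency. The last expression in \eqref{eq:m3} can be evaluated from the sketches alone.

We can also compare the sketched ROM directly with the full-order solution.

\begin{corollary}[A priori bound by the projection error]\label{cor:apriori}
In the setting of Theorem~\ref{thm:main}, let $x_\perp:=P_\perp x$. Then
\[
\|\hat x_r(t)-V^\top x(t)\|_{H_r}\le\|H_+\|^{1/2}\int_{t_0}^t\Bigl(\sqrt{1+\eta^2}\,\|Hx_\perp(s)\|+\eta\,\|\dot x_\perp(s)\|\Bigr)\ds .
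\]
\end{corollary}

\begin{proof}
Let $z:=V^\top x$ and $E:=H_+-H_r$. Projecting the full-order equation gives
\[
\dot z=J_{2n}(H_rz+V^\top Hx_\perp),\qquad\dot x_\perp=J_{2N}(Rz+P_\perp Hx_\perp).
\]
The second identity implies $\|Rz\|\le\|\dot x_\perp\|+\|P_\perp Hx_\perp\|$. By the first, $w:=\hat x_r-z$ satisfies $\dot w=J_{2n}H_+w+J_{2n}(Ez-V^\top Hx_\perp)$ with $w(t_0)=0$. Lemma~\ref{lem:pert}(a) and the Cauchy--Schwarz inequality yield
\[
\|Ez-V^\top Hx_\perp\|\le\eta\|\dot x_\perp\|+\eta\|P_\perp Hx_\perp\|+\|V^\top Hx_\perp\|
\le\eta\|\dot x_\perp\|+\sqrt{1+\eta^2}\,\|Hx_\perp\|.
\]
The claim follows from \eqref{eq:duhamel} and $H_r\preceq H_+$.
\end{proof}

Since $\|H_+\|\le(1+\eta)\|H\|$, a fixed distortion such as $\eps=\frac12$ suffices for the error to decay with the projection errors of $x$ and $\dot x$ as the basis is enriched. The required sketch dimension then depends on the target accuracy only through $n$.

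\subsection{High-probability uniform-in-parameter guarantee}

Theorem~\ref{thm:main} needs an embedding only for the union of the spaces $\range[V,H(\mu)V]$, not for their span $Y_H$. We consider two kinds of sketches, drawn independently of $V$, and a failure probability $\demb\in(0,1)$.
\begin{enumerate}
\item[(S1)] $\Theta$ has independent $\mathcal N(0,1/k)$ entries, and $k\ge C\eps^{-2}\bigl(n+Q+\ln(2/\demb)\bigr)$.
\item[(S2)] $\Theta$ is a subsampled randomized Hadamard transform with independently sampled rows, and $k\ge C\eps^{-2}(n+Q)\ln^4(2N)\ln^2(2e/\demb)$. Vectors are padded with zeros if $2N$ is not a power of two.
\end{enumerate}

\begin{corollary}[Uniform-in-parameter error bound]\label{cor:hp}
Let $0<\eps<1$ and assume (S1) or (S2). With probability at least $1-\demb$, the following hold for all $\mu\in\mathcal P$ and $t\ge t_0$.
\begin{enumerate}
\item[(a)] $H_+(\mu)\succeq\alpha I$, and
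\[
\|\hat x_r(t;\mu)-x_r(t;\mu)\|_{H_r(\mu)}\le\eta\sqrt{\beta+\eta C_R}\int_{t_0}^t\|R(\mu)x_r(s;\mu)\|\ds .
\]
\item[(b)] If $\delta_*<1$, then also $H_c(\mu)\succ0$, and
\[
\|x_r^{H_c}(t;\mu)-x_r(t;\mu)\|_{H_r(\mu)}\le\min\{1,2\theta\}\sqrt{\frac{\alpha}{\beta}}\;\Delta_{\mathrm{sym}}(t),\qquad
\theta:=\frac{\sqrt\alpha\int_{t_0}^t\|Rx_r(s)\|\ds}{(t-t_0)\,C_R\,\|x_{r,0}\|_{H_r}} .
\]
Here $\theta=\theta(t;\mu)\in[0,1]$, with $\theta:=0$ if the denominator vanishes.
\end{enumerate}
Both statements also hold whenever $\Theta$ is an $\eps$-subspace embedding for $Y_H$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:emb} in the appendix, \eqref{eq:E} holds for all $\mu$ with probability at least $1-\demb$. We use no other property of $\Theta$. Since $\|R(\mu)\|\le C_R$, part (a) follows from Theorem~\ref{thm:main}.

For (b), put $E:=H_c-H_r$. Lemma~\ref{lem:pert}(c) gives $\|E\|\le\alpha\delta_*$, so $(1-\delta_*)H_r\preceq H_c\preceq(1+\delta_*)H_r$. By \eqref{eq:t1},
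\[
\|x_r^{H_c}(t)-x_r(t)\|_{H_r}\le\sqrt{\beta\,\frac{1+\delta_*}{1-\delta_*}}\int_{t_0}^t\|Ex_r(s)\|\ds .
\]
Energy conservation gives $\|x_r(s)\|\le\alpha^{-1/2}\|x_{r,0}\|_{H_r}$. Hence $\theta\le1$, and the integral is at most $(t-t_0)\sqrt\alpha\,\delta_*\|x_{r,0}\|_{H_r}$. By Lemma~\ref{lem:pert}(a) and $\eta C_R\le2\alpha\delta_*$, it is also at most $2\theta$ times this quantity. Comparison with \eqref{eq:old2} completes the proof.
\end{proof}

Part (b) shows that, under the hypotheses of \cite{HHF}, the bound for the central matrix is never larger than \eqref{eq:old2}. The essential gain is the factor $\theta$, which compares the residual along the trajectory with the worst possible residual. Part (a) needs no smallness condition. With the standard Gaussian embedding estimate, the hypotheses of \cite{HHF} call for $k$ of order $nQ(1+C_R/\alpha)^2$ before any bound is available. Here $k$ of order $n+Q$ suffices.

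\section{Optimality}
\label{sec:opt}

\subsection{Limitations of the symmetric part}

The error $F:=\HLS-H_r=G^{-1}A^\top\Theta R$ vanishes on vectors with zero residual, but its transpose does not. For this reason Theorem~\ref{thm:main} has no analogue for $\Hsym$.

\begin{proposition}[Error of the symmetric part]\label{prop:sym}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\eps\in(0,1)$ and $\rho>0$ there are $H\succ0$, $V$, $x_0$ and $\Theta$ satisfying \eqref{eq:E}, with $H_r=I$, $\|R\|=\rho$, $\|x_{r,0}\|=1$ and $Rx_r\equiv0$, such that
\[
\|x_r^{\Hsym}(t)-x_r(t)\|=2\,\bigl|\sin\bigl(\eps\rho(t-t_0)/4\bigr)\bigr| .
\]
Moreover, $\Hsym$ is indefinite if $\eps\rho>2$.
\item[(b)] For any $H$, $V$ and $y$, if $\Theta$ has independent $\mathcal N(0,1/k)$ entries and $k\ge2n+2$, then
\[
\mathbb E\|(\Hsym-H_r)y\|^2=\frac{(2n+2)\|Ry\|^2+\|R\|_F^2\|y\|^2}{4(k-2n-1)} .
\]
\end{enumerate}
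\end{proposition}

\begin{proof}
(a) Take $N=3$, $n=2$, $H=\diag(K,K)$, $V=\diag(U,U)$, $\Theta=\diag(T,T)$ and $x_0=e_1$, where
\[
K=\begin{bmatrix}1&0&0\\0&1&\rho\\0&\rho&1+\rho^2\end{bmatrix},\qquad U=[e_1,e_2],\qquad
T=\bigl(I+\eps(e_1e_3^\top+e_3e_1^\top)\bigr)^{1/2}.
\]
For larger $N$, extend $K$ by an identity block and $T$ by zero columns. Then \eqref{eq:E} holds, $G=H_r=I$ and $\|R\|=\rho$. Since $Ke_1=e_1$, we have $Rx_r\equiv0$. From $U^\top T^2KU=I+\eps\rho\,e_1e_2^\top$ we get $\Hsym=\diag(K_s,K_s)$, where $K_s$ has the eigenvalues $1\pm\eps\rho/2$. In the complex coordinates $q+\mathrm ip$, the two trajectories are $e^{-\mathrm i(t-t_0)K_s}e_1$ and $e^{-\mathrm i(t-t_0)}e_1$. Their distance is $|e^{\mathrm i\eps\rho(t-t_0)/2}-1|$, as claimed.

(b) Since $V^\top R=0$, the matrices $A$ and $\Theta R$ are independent. The inverse Wishart mean is $\mathbb EG^{-1}=\frac{k}{k-2n-1}I$. Therefore $\mathbb E[F_{ij}F_{i'j'}]=\delta_{ii'}(R^\top R)_{jj'}/(k-2n-1)$. After multiplication by $k-2n-1$, the expectations of $\|Fy\|^2$, $\|F^\top y\|^2$ and $(Fy)^\top F^\top y$ are $2n\|Ry\|^2$, $\|R\|_F^2\|y\|^2$ and $\|Ry\|^2$, respectively. The claim follows from $\Hsym-H_r=\frac12(F+F^\top)$.
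\end{proof}

In example (a), the Riccati assembly is exact for all times, while the symmetric part reaches a relative error of $2$. By (b), for every problem the initial growth rate of the error for $\Hsym$ has root mean square at least $\|R\|_F\|x_{r,0}\|/(2\sqrt k)$ under Gaussian sketching. This holds regardless of how well the basis captures the trajectory.

\subsection{Optimality for a given sketch}

We fix $V$, $\Theta$, $\eps$, $x_{r,0}$, $t$ and the sketch $B=\Theta HV$. Let $\mathcal F$ be the set of all symmetric $H'\in\R^{2N\times2N}$ that satisfy $\Theta H'V=B$, $H_r':=V^\top H'V\succ0$ and \eqref{eq:E}. A method that accesses the Hessian only through $B$ returns the same approximation $z\in\R^{2n}$ for all of them. Its worst-case error is
\[
\operatorname{err}(z):=\sup_{H'\in\mathcal F}\|z-x_r^{H_r'}(t)\|_{H_r'} .
\]

\begin{theorem}[Optimality up to a factor two]\label{thm:inst}
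In the setting of Theorem~\ref{thm:main}, assume $\Theta\Theta^\top\succeq4I$ and $2N\ge k+4n$. Then $H_+=V^\top H'V$ for some positive definite $H'\in\mathcal F$, and
\[
\operatorname{err}(\hat x_r(t))\le2\inf_{z\in\R^{2n}}\operatorname{err}(z).
\]
\end{theorem}

\begin{proof}
Let $Y$ be associated with $X=H_+$ in \eqref{eq:cons}, and set $T:=Y-H_+^2$ and $Z:=B-AH_+$. Evaluating the left inequality of \eqref{eq:cons} at the vectors $(-H_+y,\,y)$ gives $Z^\top Z\preceq(1+\eps)T$. Furthermore,
\[
\Theta P_\perp\Theta^\top=\Theta\Theta^\top-AA^\top\succeq(3-\eps)I\succeq(1+\eps)I .
\]
Hence $R_0:=P_\perp\Theta^\top(\Theta P_\perp\Theta^\top)^{-1}Z$ satisfies $V^\top R_0=0$, $\Theta R_0=Z$ and $R_0^\top R_0\preceq T$.

The space $\ker\Theta\cap\ker V^\top$ has dimension at least $2n$ and is orthogonal to $\range(R_0)$. We choose $R_1$ with columns in this space such that $R_1^\top R_1=T-R_0^\top R_0$. With $R':=R_0+R_1$, we set
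\[
H':=VH_+V^\top+R'V^\top+VR'^\top+\lambda P_\perp .
\]
Since $H_+\succ0$, this matrix is positive definite for large $\lambda$. We have $H'V=VH_++R'$, so $\Theta H'V=B$ and $V^\top H'V=H_+$. The Gram matrix of $[V,H'V]$ is $\Gamma_{H_+,Y}$, so \eqref{eq:cons} gives \eqref{eq:E} for $H'$. Thus $H'\in\mathcal F$, and $\|z-\hat x_r(t)\|_{H_+}\le\operatorname{err}(z)$ for every $z$.

Now let $H''\in\mathcal F$ be arbitrary. Then $H_r''\in\mathcal C_\eps$, hence $H_r''\preceq H_+$, and
\[
\|\hat x_r(t)-x_r^{H_r''}(t)\|_{H_r''}\le\|\hat x_r(t)-z\|_{H_+}+\|z-x_r^{H_r''}(t)\|_{H_r''}\le2\operatorname{err}(z).\qedhere
\]
\end{proof}

For CountSketch, the sketch used in \cite{HHF}, the condition $\Theta\Theta^\top\succeq4I$ means that each row contains at least four nonzero entries. The competing methods need not preserve any structure and may be tailored to $x_{r,0}$ and $t$. The first assertion also shows that $H_+$ is the smallest matrix that can be certified from the sketch to dominate $H_r$.

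\subsection{Optimality of the sketch dimension}

For $Q\ge2$, we call a problem \emph{well conditioned} if $\mathcal P$ is the unit ball of $\R^{Q-1}$ and
\[
H(\mu)=I+\sum_{q=1}^{Q-1}\mu_qH_q,\qquad\tfrac12I\preceq H(\mu)\preceq\tfrac32I\quad\text{for all }\mu\in\mathcal P.
\]
An \emph{oblivious sketching method} draws $\Theta\in\R^{k\times2N}$ from a distribution that depends only on the dimensions. It then computes curves $\tilde x_r(\cdot\,;\mu)$ from $\Theta$, $V$, $x_0$ and the sketches $\Theta H_qV$ by a measurable, possibly randomized, rule. We consider the guarantee
\begin{equation}\label{eq:guar}
\|\tilde x_r(t;\mu)-x_r(t;\mu)\|_{H_r(\mu)}\le\gamma\,(t-t_0)\,\|R(\mu)\|\,\|x_{r,0}\|\qquad\text{for all }t\in[t_0,t_{\mathrm{end}}],\ \mu\in\mathcal P.
\end{equation}
On well-conditioned problems, $\|R\|\le\frac12$ and $\|x_r(s)\|\le\sqrt3\|x_{r,0}\|$. For $\eta\le1$, the bound \eqref{eq:m1} therefore implies \eqref{eq:guar} with $\gamma=\sqrt6\,\eta$. Thus, for $\gamma\le1$, the Riccati assembly with (S1) achieves \eqref{eq:guar} with probability at least $3/4$ using $\mathcal O((n+Q)/\gamma^2)$ rows. The matching lower bound is in the spirit of those for sketched least squares \cite{PW}. Here we must also account for the symmetry of the unknown and for the parameter dependence.

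\begin{theorem}[Lower bound on the sketch dimension]\label{thm:lower}
Let $n,k\ge1$, $Q\ge2$, $\gamma>0$, and let $N$ be sufficiently large in terms of $n,Q,k$. If an oblivious sketching method satisfies \eqref{eq:guar} with probability at least $3/4$ on every well-conditioned problem, then $k\ge10^{-7}(n+Q)/\gamma^2$.
\end{theorem}

\begin{proof}
\emph{Step 1: A random problem.}
Let $U$ consist of the first $n$ columns of a uniformly random $N\times N$ permutation matrix. Set $V:=\diag(U,U)$ and $x_0:=Ve_1$. For $q<Q$, draw independently $\xi_q\sim\mathcal N(0,k^{-1}I_{2n})$ and standard Gaussian matrices $\Omega_q\in\R^{2N\times2n}$. For a fixed $\sigma>0$, define
\[
X(\xi):=\xi e_1^\top+e_1\xi^\top,\qquad R_q:=N^{-1/2}P_\perp\Omega_q,\qquad
H_q:=\sigma\bigl(VX(\xi_q)V^\top+R_qV^\top+VR_q^\top\bigr).
\]
Let $\mathcal G$ be the event that the problem is well conditioned and $\|[R_1,\dots,R_{Q-1}]\|\le2$. By the law of large numbers, $N^{-1/2}\|[\Omega_1,\dots,\Omega_{Q-1}]\|\to\sqrt2$ in probability. Hence $\mathbb P(\mathcal G)\ge0.99$ for large $N$ and small $\sigma$. On $\mathcal G$ we have $\|R(\mu)\|\le2\sigma$ for all $\mu$.

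By averaging, we can fix $\Theta$ and the internal randomness of the method so that $\mathcal G$ and \eqref{eq:guar} hold together with probability at least $0.74$. We may assume that $\Theta$ has $k$ orthonormal rows. Indeed, the original sketches can be computed from those of any such matrix whose row space contains that of $\Theta$.

\emph{Step 2: The information in the sketches.}
Each column of $V$ is uniformly distributed over $N$ coordinate vectors, so $\mathbb E\|Ae_i\|^2\le k/N$. By Markov's inequality, the event
\[
\mathcal A:=\bigl\{N(\|A\|_F^2+2n\|Ae_1\|^2)\le80nk\bigr\}
\]
has probability at least $0.95$. It depends only on $V$, and for $N\ge160nk$ it implies $\|A\|^2\le\frac12$.

Fix $V\in\mathcal A$. The method observes $\sigma^{-1}\Theta H_qV=AX(\xi_q)+\Theta R_q$. The columns of $\Theta R_q$ are independent with law $\mathcal N(0,N^{-1}(I-AA^\top))$. This is a linear Gaussian model. Given the observations, the $\xi_q$ are therefore independent Gaussian vectors with covariance $\Sigma=(kI+\mathcal I)^{-1}$, where
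\[
\xi^\top\mathcal I\xi=N\|(I-AA^\top)^{-1/2}AX(\xi)\|_F^2\le4N\bigl(\|A\xi\|^2+\|Ae_1\|^2\|\xi\|^2\bigr).
\]
Thus $\operatorname{tr}\mathcal I\le320nk$, and at least $n$ of the $2n$ eigenvalues of $\Sigma$ are at least $1/(321k)$.

\emph{Step 3: Two indistinguishable problems.}
Draw a second problem, marked by primes, as a conditionally independent copy of the first given $V$ and the sketches. Let $\Xi:=[\xi_1,\dots,\xi_{Q-1}]$. Given $V\in\mathcal A$, the columns of $\Xi-\Xi'$ are independent with law $\mathcal N(0,2\Sigma)$.

Put $d:=\max\{n,Q-1\}\ge(n+Q)/3$. In an eigenbasis of $\Sigma$, consider one column if $d=n$, and otherwise the row of largest variance. This shows that $\|\Xi-\Xi'\|^2$ is at least $2/(321k)$ times a $\chi_d^2$ variable. The Chernoff bound gives $\mathbb P(\chi_d^2\le d/100)\le(e^{0.99}/100)^{d/2}<0.17$. Consequently,
\begin{equation}\label{eq:sep}
\|\Xi-\Xi'\|^2\ge\frac{d}{16050\,k}
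\end{equation}
with probability at least $0.95\cdot0.83>0.78$.

With probability at least $0.48$, both problems satisfy $\mathcal G$ and \eqref{eq:guar}. Since $0.78+0.48>1$, there is an outcome in which \eqref{eq:sep} holds as well. The method returns the same curves for the two problems, and $\|\cdot\|\le\sqrt2\|\cdot\|_{H_r}$ for each of them. Therefore
\[
\|x_r(t;\mu)-x_r'(t;\mu)\|\le4\sqrt2\,\gamma\sigma\,(t-t_0)\qquad\text{for all }t,\mu.
\]
The derivative of $x_r-x_r'$ at $t_0$ is $\sigma J_{2n}(I+e_1e_1^\top)(\Xi-\Xi')\mu$. Dividing by $t-t_0$, letting $t\to t_0$ and maximizing over $\mu$ gives $\|\Xi-\Xi'\|^2\le32\gamma^2$. With \eqref{eq:sep} we obtain $k\ge d/(513600\,\gamma^2)\ge10^{-7}(n+Q)/\gamma^2$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The reduced Hessians consistent with a sketch form the solution set of a Riccati inequality. The largest of them defines a Hamiltonian ROM that is stable for every embedding distortion below one, and whose error is proportional to the residual along the trajectory. Compared with \cite{HHF}, this removes the smallness condition on the distortion and replaces the operator residual by the trajectory residual. In addition, the dimension factor in the sketch size drops from $nQ$ to $n+Q$. The trajectory is worst-case optimal up to a factor two, and the sketch dimension is optimal up to a constant.

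The price is a Riccati equation of reduced size for each parameter, and the need for an upper bound on the distortion as an input. Our results are in exact arithmetic, and we have not carried out numerical experiments. Theorem~\ref{thm:inst} is a worst-case statement. Since $H_+$ overestimates $H_r$ by design, the central matrix may be more accurate for a typical random sketch. An average-case comparison of the two, and extensions to non-orthonormal symplectic bases and nonquadratic Hamiltonians, remain open.

\appendix

\section{Uniform embedding of the parametric spaces}

\begin{proposition}[Uniform embedding]\label{prop:emb}
Let $0<\eps<1$ and assume (S1) or (S2). With probability at least $1-\demb$, the matrix $\Theta$ is an $\eps$-subspace embedding for $\range[V,\sum_q\vartheta_qH_qV]$ simultaneously for all $\vartheta\in\R^Q$.
\end{proposition}

The union of these spaces is the image of a quadratic map. Sketching of polynomial images was studied by Zhang and Kileel \cite{ZK}, whose bounds contain additional logarithmic factors; see also \cite{ZK2}. To avoid these factors we combine two standard tools, Dudley's packing argument \cite{Dudley} and Warren's theorem \cite{Warren}. The latter states that $L\ge p$ real polynomials of degree at most two in $p$ variables attain at most $(8eL/p)^p$ sign vectors in $\{\pm1\}^L$. We write $w(\mathcal T):=\mathbb E\sup_{u\in\mathcal T}g^\top u$ for the Gaussian width, where $g$ is a standard Gaussian vector.

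\begin{lemma}[Gaussian width of a quadratic image]\label{lem:width}
Let $f:\R^p\to\R^{2N}$ be a nonzero polynomial map of degree at most two, and let $\mathcal T:=\{f(\zeta)/\|f(\zeta)\|:f(\zeta)\ne0\}$. Then $w(\mathcal T)\le C\sqrt p$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_K\in\mathcal T$ have mutual distances at least $r\in(0,2]$. For $i\neq j$, the signs of $g^\top u_i$ and $g^\top u_j$ differ with probability $\angle(u_i,u_j)/\pi\ge r/\pi$. We draw $L:=\max\{p,\lceil2\pi r^{-1}\ln K\rceil\}$ independent Gaussian vectors $g_l$. Since $\binom K2e^{-rL/\pi}<1$, there is a realization for which the $u_i$ have pairwise distinct sign vectors in $\{\pm1\}^L$. These are sign vectors of the polynomials $g_l^\top f$, so $K\le(8eL/p)^p$.

For $z:=K^{1/p}\ge1$, the bounds $L\le p+2\pi r^{-1}\ln K$ and $\ln z\le\sqrt z$ give
\[
z\le8e\bigl(1+2\pi r^{-1}\ln z\bigr)\le8e(2+2\pi)\sqrt z/r\le181\sqrt z/r .
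\]
Hence $K\le(181/r)^{2p}$, and the same bound holds for the covering number of $\mathcal T$ at radius $r$. Dudley's entropy integral \cite[Ch.~8]{Vershynin} yields $w(\mathcal T)\le C\int_0^2\sqrt{2p\ln(181/r)}\,\mathrm dr$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emb}]
We apply Lemma~\ref{lem:width} to $f(a,b,\vartheta):=Va+\sum_q\vartheta_qH_qVb$, with $p=4n+Q$. The set $\mathcal T$ is a symmetric subset of the unit sphere with $w(\mathcal T)^2\le C(n+Q)$. We have to show that $\sup_{u\in\mathcal T}|\|\Theta u\|^2-1|\le\eps$.

For Gaussian $\Theta$, the matrix deviation inequality \cite[Sec.~9.1]{Vershynin} states that
\[
\sup_{u\in\mathcal T}\bigl|\|\Theta u\|-1\bigr|\le C\,\frac{w(\mathcal T)+s}{\sqrt k}
\]
with probability at least $1-2e^{-s^2}$. Take $s^2=\ln(2/\demb)$. Under (S1) the right-hand side is at most $\eps/3$, which suffices.

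For the Hadamard sketch, \cite[Theorem~3.3]{ORS} gives the required inequality with probability at least $1-2e^{-s}$, provided that $k\ge C\eps^{-2}(1+s)^2\ln^4(2N)\max\{1,w(\mathcal T)^2\}$. With $s=\ln(2/\demb)$, this condition follows from (S2).
\end{proof}

\end{document}
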